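# Maximum likelihood is inconsistent for high-dimensional graphical models of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the likelihood over sparse graphical models is intractable, and alternative scoring rules and convex penalties are usually judged by how well they imitate it. This paper shows that the intractable target itself fails. We consider the exact maximum likelihood estimator over graphs of degree at most $s$, for Gaussian, Ising and bounded continuous pairwise models in $d$ variables. For every $\epsilon>0$ and every sufficiently large constant $s$, it is entrywise inconsistent with $d^{1-\epsilon}$ samples, even for correctly specified and well-conditioned models. The same holds for Gaussian score matching. It remains true after adding any sparsity regularizer, convex or not, which treats all edges alike. In the Gaussian case the exponent is sharp, whereas fitting the quadratic score one column at a time needs only order $\log d$ samples. We then remove the degree constraint. On Gaussian models of degree $d^\epsilon$, no separable penalty which suppresses pure noise, including best subset selection, SCAD and MCP, lets the likelihood improve on the dense spectral rate $\sqrt{d/n}$ by more than a factor $d^\epsilon$.

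## 1 Introduction

There are two ways to estimate a sparse graphical model. A *joint* estimator minimizes one score over all the parameters, with a constraint or penalty to enforce sparsity. A *nodewise* estimator fits each neighborhood separately and reconciles the results afterwards. Joint estimators have an obvious appeal: they return a single coherent model, and they include the maximum likelihood estimator (MLE). Janofsky (2018) developed a joint estimator based on the Hyvärinen score. Taking the regularized MLE as the benchmark, that paper asked how the assumptions of the two approaches are related, and whether a tractable method can match the guarantees of the MLE.

The guarantees for both approaches have the same gap. Without incoherence or a lower bound on the edge strengths, they require a sample size at least linear in the dimension. Nodewise estimators require only a logarithmic one. It is natural to blame the convex relaxation, and to expect that the gap would close if we could optimize over sparse graphs exactly.

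In this work we show that it does not close. The exact MLE over graphs of bounded degree makes an error of constant size with $d^{1-\epsilon}$ samples (Theorem 5.1). The proof uses only that the estimate cannot be improved by deleting or relocating its own edges, so it covers a large class of regularizers at once. We also show that replacing the degree constraint by a separable penalty, convex or not, does not restore the sparse rate (Theorem 5.4). In both cases unavoidable errors on many weak edges are collected and amplified by the joint fit. For entrywise and spectral estimation, then, maximum likelihood is the wrong benchmark.

## 2 Background

### 2.1 Graphical Models

We parametrize a pairwise model by a symmetric $d\times d$ matrix $\Omega$. Its *edges* are the pairs $i\ne j$ with $\Omega_{ij}\neq0$, and its *degree* is the largest number of edges at a vertex. Let
$$\mathcal P(s)=\{\Omega:\ \Omega\text{ has degree at most }s\text{ and eigenvalues in }[1/2,2]\}.$$
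We write $\|\cdot\|_{\max}$, $\|\cdot\|_{sp}$ and $\|\cdot\|_F$ for the entrywise maximum, spectral and Frobenius norms.

The data $X^1,\dots,X^n$ are i.i.d. from the model with parameter $\Omega^*$. Define
$$\Sigma(\Omega)=\mathbb E_\Omega[XX^\top],\quad \Sigma^*=\Sigma(\Omega^*),\quad \widehat\Sigma=\frac1n\sum_{r=1}^nX^r(X^r)^\top,\quad W=\widehat\Sigma-\Sigma^*,\quad \eta=\sqrt{\frac{\log d}{n}}.$$
Limits are taken as $d\to\infty$, uniformly over the stated range of $n$.

### 2.2 Scoring Rules

We study three convex empirical scores $L$. For $i\neq j$, let $G_{ij}$ be the derivative of $L$ with respect to the common value $\Omega_{ij}=\Omega_{ji}$.

**Example 2.1 (Gaussian likelihood).** Here $X\sim N(0,\Omega^{-1})$ and
$$L(\Omega)=\tfrac12\operatorname{trace}(\widehat\Sigma\Omega)-\tfrac12\log\det\Omega,\qquad G=\widehat\Sigma-\Sigma(\Omega).$$

**Example 2.2 (Gaussian score matching).** For the same model, half the score of Hyvärinen (2005) is
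$$L(\Omega)=\tfrac14\operatorname{trace}(\Omega\widehat\Sigma\Omega)-\tfrac12\operatorname{trace}\Omega,\qquad G=\tfrac12(\widehat\Sigma\Omega+\Omega\widehat\Sigma)-I.$$

**Example 2.3 (Likelihood for bounded supports).** Let $\nu$ be a symmetric distribution with bounded support and variance one, and let
$$p_\Omega(dx)\propto\exp\Big\{-\sum_{i<j}\Omega_{ij}x_ix_j\Big\}\prod_i\nu(dx_i).$$
By convention the diagonal of $\Omega$ is fixed at one. Let $L$ be the average negative log-likelihood, so that again $G=\widehat\Sigma-\Sigma(\Omega)$. The uniform distribution on $\{\pm1\}$ gives the Ising model. The uniform distribution on an interval gives the first-order Legendre interactions in the exponential series model of Janofsky (2018).

## 3 Previous Work

Rothman et al. (2008) prove the Frobenius rate $\sqrt{(d+|E|)\log d/n}$ for the graphical lasso, where $E$ is the edge set. Lam and Fan (2009) treat nonconvex penalties, and Janofsky (2018) treats regularized score matching. These bounds are informative only when $n\gg d$.

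Guarantees for $n\ll d$ assume more. Ravikumar et al. (2011), Zhang and Zou (2014) and Lin et al. (2016) assume incoherence. Loh and Wainwright (2017) avoid incoherence by using nonconvex penalties, under a minimum signal condition. Minimum signal conditions also underlie the analyses of exhaustive likelihood search by Foygel and Drton (2010) and Santhanam and Wainwright (2012).

Nodewise parameter estimation needs neither assumption. See Yuan (2010) and Cai et al. (2011) for Gaussian models, and Klivans and Meka (2017) for Ising models. Liu and Wang (2017) and Janková and van de Geer (2018) point out that comparable results are missing for the graphical lasso. Our question is whether any other regularizer, or exact maximization, would supply them.

Meinshausen (2008) and Heinävaara et al. (2016) give examples in which the $\ell_1$-penalized likelihood selects the wrong graph. Those failures are due to the bias of that penalty. Closest in spirit to Theorem 5.4 is the work of Zhang et al. (2017). They show that every coordinate-separable penalty has bad local minima for some ill-conditioned regression design. Our models are nearly isotropic, and our bounds apply to global minimizers. That many nuisance parameters can make the MLE inconsistent goes back to Neyman and Scott (1948). There the affected parameter enters the law of every observation. Here every variable has a bounded number of neighbors.

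## 4 Regularized Score Estimators

Consider two operations on a symmetric matrix. A *deletion* sets one edge to zero. A *relocation* deletes one edge and places its value, with either sign, on a pair which was not an edge. We call a regularizer $\mathcal R$, with values in $(-\infty,\infty]$, **edge-symmetric** if neither operation increases it.

Examples include $\mathcal R=0$, a bound on the number of edges, the extended BIC penalty and the sorted $\ell_1$ norm. Every sum $\sum_{i<j}p(\Omega_{ij})$ with $p$ even and minimized at zero is edge-symmetric, and any function of the diagonal may be added.

The *degree-constrained estimator* is
$$\widehat\Omega\in\operatorname*{argmin}_{\Omega\in\mathcal P(s)}\{L(\Omega)+\mathcal R(\Omega)\}.\tag{1}$$
For $\mathcal R=0$ and Examples 2.1 and 2.3, this is the exact MLE over $\mathcal P(s)$.

We also consider the Gaussian likelihood with a separable penalty and no degree constraint,
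$$L(\Omega)+\sum_{i<j}p(\Omega_{ij}),\qquad\Omega\succ0.\tag{2}$$
A *coordinate-wise minimizer* of (2) is a matrix whose objective cannot be lowered by changing a single off-diagonal pair. This includes global minimizers and the fixed points of exact coordinate-wise descent. Throughout, minimizers are understood to have finite objective value.

## 5 Main Results

### 5.1 Degree-Constrained Estimation

**Theorem 5.1.** *Let $L$ be any of the scores in Examples 2.1–2.3, and fix $\epsilon\in(0,1/3)$. For every sufficiently large constant $s$ there is $c>0$ with the following property. For all large $d$ and all $n\ge d^\epsilon$, there is a model $\Omega^*$ of degree at most $\epsilon s$, with $\|\Omega^*-I\|_{sp}\le\epsilon$, such that with probability $1-o(1)$,*
$$\|\widehat\Omega-\Omega^*\|_{\max}\ \ge\ c\,\min\Big\{1,\sqrt{d^{1-\epsilon}/n}\Big\}$$
*simultaneously for every edge-symmetric $\mathcal R$ and every solution $\widehat\Omega$ of (1).*

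In particular, the MLE is inconsistent when $d^\epsilon\le n\le d^{1-\epsilon}$, even if the degree bound overstates the true degree by a large constant factor.

**Remark 5.2.** One event serves for all regularizers. Hence $\mathcal R$ may be chosen from the data, or by an oracle who knows $\Omega^*$. The proof only examines matrices near $\Omega^*$, so it is unchanged if the eigenvalue constraint in (1) is relaxed.

**Remark 5.3.** For Gaussian data with $n\ge d^2$, the unconstrained MLE satisfies $\widehat\Sigma^{-1}-\Omega^*=-\Omega^*W\Omega^*+O_p(d/n)$, so its entrywise error is $O_p(\eta)$. Imposing a correct degree constraint can therefore increase the entrywise error by a factor $d^{1/2-\epsilon}$.

### 5.2 Separable Penalties

One might hope to avoid Theorem 5.1 by penalizing edges instead of constraining degrees. We make one assumption on the penalty.

**Assumption A.** The function $p:\mathbb R\to[0,\infty]$ is even and lower semicontinuous, $p(0)=0$, and for a fixed $\tau>2$,
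$$p(t)\ge\tau\eta|t|-t^2/2\qquad\text{for all }t.$$

The inequality says that the thresholding rule of $p$ sends inputs below $\tau\eta$ to zero. The largest sample covariance between independent standard variables is about $2\eta$, so the assumption asks that pure noise be suppressed. It holds for the lasso, SCAD and MCP with $\lambda\ge\tau\eta$, and for the best subset penalty $\frac12\lambda^2 1\{t\ne0\}$ with $\lambda\ge\tau\eta$. No concavity, smoothness or monotonicity is required, and $p$ may depend on $n$ and $d$.

**Theorem 5.4.** *Fix $\epsilon\in(0,1/3)$ and $\tau>2$. For all large $d$, all $n\ge d^{3\epsilon}$ and every $p$ satisfying Assumption A, there is a Gaussian model $\Omega^*$ of degree at most $d^\epsilon$, with $\|\Omega^*-I\|_{sp}=o(1)$, such that with probability $1-o(1)$ every coordinate-wise minimizer of (2) satisfies*
$$\|\widehat\Omega-\Omega^*\|_{sp}\ \ge\ d^{-\epsilon}\min\Big\{1,\sqrt{d/n}\Big\}.$$

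### 5.3 Upper Bounds

The following bounds are standard, and we record them for comparison. Part (a) concerns the score of Example 2.2 with the symmetry constraint dropped, as in Liu and Luo (2015). The symmetrization is that of Yuan (2010).

**Proposition 5.5.** *Let the data be Gaussian with $\Omega^*\in\mathcal P(s)$, $s\geq1$, and let $s\eta$ be smaller than a suitable absolute constant.*

*(a) For each $j$, minimize $\frac12\beta^\top\widehat\Sigma\beta-\beta_j+\lambda\|\beta\|_1$, with $\lambda$ a large constant multiple of $\eta$. Form the matrix with these columns, and let $\widetilde\Omega$ be the nearest symmetric matrix in the maximum column sum norm. Then $\|\widetilde\Omega-\Omega^*\|_{sp}=O_p(s\eta)$.*

*(b) For Examples 2.1 and 2.2 with $\mathcal R=0$, every solution of (1) satisfies $\|\widehat\Omega-\Omega^*\|_F=O_p(\sqrt{sd}\,\eta)$.*

Part (b) shows that Theorem 5.1 is sharp up to $\epsilon$ in the exponent. Part (a) shows that the models in both theorems are statistically easy.

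## 6 Discussion

The loss in these theorems comes from optimizing one sum over the whole graph. A joint score will accept a large error at one vertex in return for small gains at many others. The nodewise fit never makes this trade.

Several limits should be kept in view. The hard models depend on $n$, and those of Theorem 5.1 contain edges too weak to detect. So there is no conflict with results which assume a minimum signal. The degree needed in Theorem 5.1 is large, and we do not know the smallest degree at which the MLE fails. In Theorem 5.4 the degree grows, the penalty is fixed before the model is chosen, and penalties below the noise level are not covered. Finally, neither theorem covers regularizers which weight an edge according to the surrounding graph.

## 7 Proofs

We use Bernstein's inequality and the Berry–Esseen theorem, together with two other standard facts. For the first, see Talagrand (1996) and Boucheron et al. (2013).

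**(F1)** Let $f$ be a convex 1-Lipschitz function of independent variables which are either uniformly bounded or Gaussian with bounded variances. Then $\mathbb P(|f-\operatorname{med}f|\ge z)\le4e^{-cz^2}$, where $c>0$ depends only on the bound.

**(F2)** (Hardy–Littlewood.) Let $\mu$ be a finite measure on $\mathbb R$. The points lying in some nondegenerate closed interval $J$ with $\mu(J)>\Lambda|J|$ form a set of Lebesgue measure at most $2\mu(\mathbb R)/\Lambda$.

**Proof of Proposition 5.5.** With probability $1-o(1)$, both $\|W\|_{\max}$ and $\|W\Omega^*\|_{\max}$ are at most $C_0\eta$, for an absolute constant $C_0$.

For (a), take $\lambda=2C_0\eta$ and let $A$ be the support of the column $\Omega^*_j$. If $\Omega^*_j+v$ has objective no larger than $\Omega_j^*$, then
$$v^\top\widehat\Sigma v+\lambda\|v_{A^c}\|_1\le3\lambda\|v_A\|_1 .$$
Hence $\|v\|_1\le4\sqrt{s+1}\|v\|_2$, and
$$v^\top\widehat\Sigma v\ge\tfrac12\|v\|_2^2-C_0\eta\|v\|_1^2\ge\tfrac14\|v\|_2^2.$$
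It follows that $\|v\|_1\le48(s+1)\lambda$. Symmetrizing at most doubles the error in the column sum norm, which dominates the spectral norm of a symmetric matrix.

For (b), the error $\Delta=\widehat\Omega-\Omega^*$ has at most $2s+1$ nonzero entries per column. On the segment from $\Omega^*$ to $\widehat\Omega$, the second derivative of $L$ in the direction $\Delta$ is at least $\frac18\|\Delta\|_F^2$. So $L(\widehat\Omega)\le L(\Omega^*)$ gives $\|\Delta\|_F^2\le C\eta\sqrt{(2s+1)d}\,\|\Delta\|_F$. ∎

In the proofs of both theorems, $G$ is evaluated at $\widehat\Omega$, and we call
$$H_{ij}=\widehat\Omega_{ij}-G_{ij}$$
the *field* at the pair $(i,j)$. Roughly, it is the value that the score alone would assign to that pair.

## 8 Degree-Constrained Estimation

The model for Theorem 5.1 is a tree of stars. The hub of each star is joined by weak edges to some arms of its parent star. If these edges are lost, the parent's hub becomes a valuable substitute for them. Its children then compete for its limited degree, and it loses its own weak edges. These can be about $\sqrt s$ times stronger than the ones below. At the leaves, the process is started by noise.

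### 8.1 The Model

Set $K=\lceil3/\epsilon\rceil$ and $\tau_0=\sqrt{\epsilon/40}$. We choose, in this order, $a>0$ small, $s$ large, $\delta>0$ small and $d$ large. Constants $C$ and $O(\cdot)$ depend only on $\epsilon$ and $\nu$. Constants $C_s$ and $O_s(\cdot)$ may also depend on $a$ and $s$. Put
$$m=\lfloor s/K^2\rfloor+1,\qquad b=K^2m>s,\qquad g=\frac{a\sqrt{m/K}}{5000},\qquad \rho_t=\frac{\tau_0\eta}{1000}\,g^t .$$
For large $s$ we have $g\geq2$ and $b\le g^{2+\epsilon}$. Let $\psi=\min\{1,\sqrt{d^{1-\epsilon}/n}\}$, and let $T\ge1$ be the largest integer with $\rho_{T-1}\le\delta\psi$.

Take a complete $b$-ary tree with leaves at level $0$ and root at level $T$. Each node is a *block* of variables. A leaf is a single variable, called its hub. Every other block has a hub and $Km$ arms, split into $K$ groups of size $m$. The children of a block are divided evenly among its groups, and $J_u$ denotes the group assigned to the child $u$.

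We use $2N(s+1)$ disjoint copies of this tree, where $N=\lceil d^{\epsilon/4}\rceil$. For large $d$ we have $g^{2(T-1)}\le d^{1-\epsilon}$, so each copy has at most $C_sb^{T-1}\le C_sd^{1-\epsilon/2}$ variables. The copies therefore use fewer than $d$ variables. The remaining variables form isolated singleton blocks.

Let $R$ be the symmetric matrix with entry $(Km)^{-1/2}$ between each hub and its own arms, and zeros elsewhere. Then $\|R\|_{sp}=1$. Let $B$ be the symmetric matrix with entry $\rho_t$ between the hub of each block $u$ of level $t<T$ and each variable of $J_u$, and zeros elsewhere. Define
$$\Omega_0=I-aR,\qquad \Omega^*=\Omega_0+B .$$
The degree of $\Omega^*$ is at most $(K+1)m\le\epsilon s$, and $\|\Omega^*-I\|_{sp}\le a+s\delta\le\epsilon$.

### 8.2 Supporting Lemmas

Subscripts $u,v,w$ refer to blocks, and $-u$ to the variables outside $u$. A *cross pair* joins two different blocks. For a matrix $Z$ let $r_u(Z)=\|Z_{u,-u}\|_F$. Let $\mathcal N$ be the set of parameters $\Omega$ of degree at most $s+1$ with $\|\Omega-\Omega_0\|_{\max}\le2\delta$. It contains $\Omega^*$, and its elements have eigenvalues in $[1/2,2]$.

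**Lemma 8.1.** *The matrix $\Sigma^0=\Sigma(\Omega_0)$ is block diagonal, and $\|\Sigma^0-I-aR\|_{sp}=O(a^2)$. If $\Omega=\Omega_0+Z\in\mathcal N$, then $\|\Sigma(\Omega)-\Sigma^0\|_{\max}=O_s(\delta)$, and for $u\ne v$,*
$$\Sigma(\Omega)_{uv}=-\Sigma^0_{uu}Z_{uv}\Sigma^0_{vv}+O_s(\delta\, r_u(Z)).\tag{3}$$
*In Example 2.3 we also have $\mathbb E_\Omega[X_uX_u^\top\mid X_{-u}]=\Sigma^0_{uu}+O_s(\delta)$.*

*Proof.* For Gaussians the first two claims follow from the Neumann series, since $\|Z\|_{sp}=O_s(\delta)$. Equation (3) then follows from
$$\Sigma(\Omega)_{u,-u}=-\Omega_{uu}^{-1}\,\Omega_{u,-u}\,\Sigma(\Omega)_{-u,-u}.\tag{4}$$

Now consider Example 2.3, and let $\beta=a/\sqrt{Km}$. Under $\Omega_0$ the blocks are independent and centered. The hub of a star has $\nu$-density proportional to $(\int e^{\beta xy}\nu(dy))^{Km}=1+O(a^2)$. Given that the hub equals $x$, the arms are independent, with mean $\beta x+O(\beta^3)$ and second moment $1+O(\beta^2)$. So the hub variance is $1+O(a^2)$, the hub–arm covariances are $\beta(1+O(a^2))$, and the arm–arm entries of $\Sigma^0-I$ are $O(\beta^2)$. This proves the first claim.

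Under $\Omega$, consider the law of $X_u$ given $X_{-u}$. It is the symmetric law with parameter $\Omega_{uu}$, tilted by $\exp(-x_u^\top f)$, where $f=Z_{u,-u}X_{-u}$. We have $\|f\|_2=O_s(r_u(Z))=O_s(\delta)$. Taylor expansion gives the stated conditional second moment, and also
$$\mathbb E_\Omega[X_u\mid X_{-u}]=-\Sigma^0_{uu}Z_{u,-u}X_{-u}+O_s(\delta\,r_u(Z)).$$
Together these give $\|\Sigma(\Omega)-\Sigma^0\|_{\max}=O_s(\delta)$. Now multiply the display by $X_v^\top$ and take expectations. Since $Z_{u,-u}$ has $O_s(1)$ nonzero entries, we obtain (3). ∎

**Lemma 8.2.** *With probability $1-o(1)$ the following hold.*

*(a) $\|W\|_{\max}\le C\eta$, and $\|W_{uv}\|_F\le10\eta$ for all $u\ne v$.*

*(b) Any $2N$ leaves from distinct trees include two, $i$ and $i'$, with $|W_{ii'}|\ge\tau_0\eta$.*

*Proof.* If $\|U\|_F=1$, then $X_u^\top UX_v$ is subexponential with variance at most $4$. For Gaussians this follows from $\|\Sigma^*\|_{sp}\le2$. In Example 2.3 it follows by conditioning on $X_{-u}$ and using Lemma 8.1. Since $\eta\to0$, Bernstein's inequality gives $\mathbb P(|\langle U,W_{uv}\rangle|>5\eta)\le d^{-3}$ for large $d$. A union bound over pairs of blocks and a $\frac12$-net of matrices $U$, which has size $O_s(1)$, bounds $\|W_{uv}\|_F$. The entrywise bound is proved in the same way.

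For (b), fix disjoint sets $I_1,I_2$ of $N$ leaves each, all from distinct trees. Their data vectors $x_i\in\mathbb R^n$ are independent, and $W_{ii'}=x_i^\top x_{i'}/n$ for $i\neq i'$. Let $A$ have rows $x_i^\top/\sqrt n$, $i\in I_1$. Since $N\eta\to0$, part (a) implies that $\|A\|_{sp}\le2$ and that each row has norm at least $1/2$. Condition on such an $A$, and define
$$f(x)=\operatorname{dist}\big(Ax,[-z,z]^N\big),\qquad z=\tau_0\sqrt{\log d}.$$
This function is convex and 2-Lipschitz.

For $i'\in I_2$, each coordinate of $Ax_{i'}$ is centered with standard deviation at least $1/3$. It is either Gaussian or within Kolmogorov distance $O(n^{-1/2})$ of a Gaussian. For large $d$ it therefore exceeds $z+1$ in absolute value with probability at least $d^{-5\tau_0^2}=d^{-\epsilon/8}$. So $\mathbb Ef(x_{i'})^2\ge d^{\epsilon/8}$.

By (F1), the median of $f(x_{i'})$ is at least $\frac12d^{\epsilon/16}$, and $\mathbb P(f(x_{i'})=0)\le d^{-3}$. Thus $f$ vanishes at all the $x_{i'}$, $i'\in I_2$, with probability at most $d^{-3N}$. There are at most $d^{2N}$ choices of $(I_1,I_2)$, which proves (b). ∎

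From now on we work on the event of Lemma 8.2. The rest of the argument is deterministic.

**Lemma 8.3.** *On $\mathcal N$, the second derivative of $L$ in any cross pair is at most $4/3$. At $\Omega_0+Z\in\mathcal N$, for $u\ne v$,*
$$G_{uv}=\Gamma(Z_{uv}-B_{uv})+\widetilde W_{uv}+E_{uv},\tag{5}$$
*where*

- *$\Gamma V=V+\gamma a(R_{uu}V+VR_{vv})+O(a^2\|V\|_F)$ in Frobenius norm, with $\gamma\in\{1/2,1\}$;*
- *$\|\widetilde W_{uv}\|_F\le20\eta$, and $\widetilde W_{uv}=W_{uv}$ if $u$ and $v$ are leaves;*
- *$\|E_{uv}\|_F\le C_s\delta\,(r_u(Z)+r_u(B)+\eta)$.*

*Proof.* Write $\Sigma=\Sigma(\Omega)$. In the three examples the second derivatives are $\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2$, $(\widehat\Sigma_{ii}+\widehat\Sigma_{jj})/2$ and $\operatorname{Var}_\Omega(X_iX_j)$. By Lemmas 8.1 and 8.2, each is at most $1+O(a^2+\eta)+O_s(\delta)$.

For the two likelihoods, $G=W+\Sigma(\Omega^*)-\Sigma(\Omega)$. So (3) gives (5) with $\Gamma V=\Sigma^0_{uu}V\Sigma^0_{vv}$ and $\widetilde W=W$.

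For score matching, put $\Delta=Z-B$. Then
$$G=\tfrac12(\Sigma^*\Delta+\Delta\Sigma^*)+\tfrac12(W\Omega_0+\Omega_0W)+\tfrac12(WZ+ZW).$$
The second term is $\widetilde W$. The third is $O_s(\delta\eta)$ entrywise. For the first, note that each row of $\Delta$ has $O_s(1)$ nonzero entries, all $O(\delta)$. By Lemma 8.1, $\Sigma^*_{uw}=O_s(r_u(B))$ for $w\ne u$, and $\Sigma^*=\Sigma^0+O_s(\delta)$ entrywise. So, up to the stated error, the $(u,v)$ block of the first term is $\Gamma\Delta_{uv}$, where $\Gamma V=\frac12(\Sigma^0_{uu}V+V\Sigma^0_{vv})$. ∎

### 8.3 Proof of Theorem 5.1

Let $\widehat\Omega=\Omega_0+Z$ solve (1). We may suppose that $\|\widehat\Omega-\Omega^*\|_{\max}\le\delta$, since otherwise we are done. Then $\widehat\Omega\in\mathcal N$. Because $\mathcal R$ is edge-symmetric, no deletions and relocations which end in $\mathcal P(s)$ can lower $L$.

We will change at most three cross pairs $e$, by amounts $V_e$, along a segment in $\mathcal N$. The Hessian of $L$ is positive semidefinite, so by Lemma 8.3 the change in $L$ is at most
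$$\sum_eG_eV_e+\tfrac23\Big(\sum_e|V_e|\Big)^2.\tag{6}$$

**Step 1: Preliminary bounds.** Deleting a cross edge $e$ cannot lower $L$. By (6), this gives $H_eZ_e\ge Z_e^2/3$. Hence on every cross pair
$$|Z_e|\le3|H_e|,\qquad |G_e|\le4|H_e|.\tag{7}$$
By (5),
$$H_{uv}=B_{uv}+(\Gamma-\mathrm{Id})(B_{uv}-Z_{uv})-\widetilde W_{uv}-E_{uv}.\tag{8}$$
Since $\Gamma-\mathrm{Id}$ has norm $O(a)$, (7) and (8) imply
$$\|H_{uv}\|_F\le2(\|B_{uv}\|_F+20\eta+\|E_{uv}\|_F).$$

Let $u$ have level $t<T$. At most $s^2$ of the blocks $Z_{uv}$ are nonzero. Also $r_u(B)\le C_s\rho_t$ and $\eta\le C\rho_t$. Therefore $r_u(Z)\le C_s\rho_t+C_s\delta\,r_u(Z)$. For small $\delta$ we conclude that $r_u(Z)\le C_s\rho_t$, and then that for all $v\ne u$,
$$\|E_{uv}\|_F\le\rho_t,\qquad\|\widetilde W_{uv}\|_F\le C\rho_t,\qquad\|H_{uv}\|_F\le2\|B_{uv}\|_F+C\rho_t.\tag{9}$$

**Step 2: An exchange argument.** For any $\rho>0$, the following cannot all hold:

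1. the cross pair $(i,i')$ is not an edge of $\widehat\Omega$, and $|H_{ii'}|\ge700\rho$;
2. $i$ has a cross edge $e$ with $|H_e|\le2\rho$ and $|Z_e|>\rho/2$;
3. $i'$ has degree less than $s$, or has a cross edge $e'$ with $|H_{e'}|\le2\rho$.

Suppose they did. Delete $e'$ if $i'$ has degree $s$, and relocate $e$ to $(i,i')$ with the sign of $H_{ii'}=-G_{ii'}$. The result lies in $\mathcal P(s)$. By (7), the removed entries have size at most $6\rho$ and gradients of size at most $8\rho$. So (6) is at most
$$48\rho^2+48\rho^2-350\rho^2+\tfrac23(18\rho)^2<0,$$
a contradiction.

**Step 3: Starved blocks.** Let $u$ have level $t<T$ and hub $h$. Call $u$ *starved* if
$$|Z_{hj}|\le\rho_t/2\quad\text{for every } j\in J_u \text{ with } |H_{hj}|\le2\rho_t .$$
Let $v$ be the parent of $u$, with hub $h'$. We claim that if $u$ is starved, then
$$H_{hh'}\ge1000\rho_{t+1}\qquad\text{and}\qquad\|\widehat\Omega-\Omega^*\|_{\max}\ge\rho_t/3.\tag{10}$$

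Put $\sigma=\|B_{uv}\|_F=\sqrt m\,\rho_t$. For large $s$, (9) gives $\|\widetilde W_{uv}+E_{uv}\|_F\le a^2\sigma$. By (7)–(9), it follows that $\|H_{uv}-B_{uv}\|_F=O(a\sigma)$.

Consider an entry $e$ of this block which either lies outside $\{h\}\times J_u$ or has $|H_e|>2\rho_t$. It satisfies $|Z_e|\le3|H_e|\le6|H_e-B_e|$. Since $u$ is starved, we can therefore write $Z_{uv}=Z'+O(a\sigma)$ in Frobenius norm, where $Z'$ is supported on $\{h\}\times J_u$ and $\|Z'\|_{\max}\le\rho_t/2$.

On the $m$ entries of $\{h\}\times J_u$, the error $Z-B$ thus has Euclidean norm at least $\sigma/2-O(a\sigma)\ge\sigma/3$. This is the second part of (10). For the first part, note that column $h'$ of $B_{uv}-Z'$ vanishes. So (8) gives, for small $a$,
$$H_{hh'}=\frac{\gamma a}{\sqrt{Km}}\sum_{j\in J_u}(\rho_t-Z'_{hj})+O(a^2\sigma)\ge\frac{a\sigma}{4\sqrt K}-O(a^2\sigma)\ge\frac{a\sigma}{5\sqrt K}=1000\rho_{t+1}.$$

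**Step 4: In some tree, all leaves are starved.** Otherwise, choose a leaf which is not starved from each of the $2N(s+1)$ trees. Since $\widehat\Omega$ has degree at most $s$, some $2N$ of these leaves are pairwise nonadjacent in $\widehat\Omega$. By Lemma 8.2(b), two of them have $|W_{ii'}|\ge1000\rho_0$. As $Z_{ii'}=B_{ii'}=0$, (8) and (9) give $|H_{ii'}|\ge999\rho_0$. Neither leaf is starved, so the three conditions of Step 2 hold with $\rho=\rho_0$. This is impossible.

**Step 5: Starvation passes upward.** Let $v$ have level $t+1<T$ and hub $h'$, and suppose that all its children are starved. It has $b>s$ children, so the hub $h$ of some child $u$ is not adjacent to $h'$ in $\widehat\Omega$. By (10), condition 1 of Step 2 holds for $(i,i')=(h',h)$ and $\rho=\rho_{t+1}$.

We verify condition 3. If $h$ has degree $s$, it has at least $s-Km\ge m$ cross edges. For a block $w\notin\{u,v\}$, (9) gives
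$$\|H_{uw}\|_F\le(2\sqrt m/g+C)\rho_t\le2\rho_{t+1}$$
for large $s$, because $\sqrt m/g$ does not depend on $s$ while $g\to\infty$. For the block $v$, Step 3 gives $\|H_{uv}\|_F\le2\sqrt m\,\rho_t$. So at most $m/g^2<m$ of its entries exceed $2\rho_{t+1}$ in absolute value. Some cross edge of $h$ therefore has a field of size at most $2\rho_{t+1}$.

Condition 2 must then fail at $h'$, which implies that $v$ is starved.

By Steps 4 and 5, some block of level $T-1$ is starved. By (10) and the maximality of $T$,
$$\|\widehat\Omega-\Omega^*\|_{\max}\ge\rho_{T-1}/3\ge\delta\psi/(3g).\qquad∎$$

## 9 Separable Penalties

Without a degree constraint, the amplification comes from the nonlinearity of the thresholding rule. We construct a matrix with small spectral norm which acquires a large rank-one component when it is thresholded. The covariance turns many such components into a larger matrix of the same kind, and the process repeats.

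In this section constants depend only on $\epsilon$ and $\tau$, and the notation of Section 8 is redefined. Let $\delta=d^{-\epsilon}\min\{1,\sqrt{d/n}\}$. For large $d$ we have $d^{\epsilon/3}\le\delta/\eta\le\sqrt d$.

### 9.1 The Thresholding Rule

Let $\pi(y)$ be a minimizer of $\frac12(t-y)^2+p(t)$ over $t$, chosen so that $\pi$ is odd. Any such selection is nondecreasing. Comparison with $t=0$ shows that $0\le\pi(y)\le2y$ for $y\ge0$, and that $\pi(y)=0$ for $|y|<\tau\eta$.

**Lemma 9.1.** *Let $\Lambda_k=100(k+1)^2$. There is $x_0\in[\eta,2\eta]$ such that the points $x_k=3^kx_0$ satisfy $|\pi(y)-\pi(x_k)|\le\Lambda_k|y-x_k|$ for all $k\ge0$ and all real $y$.*

*Proof.* Let $A=3^k\eta$ and $x\in[A,2A]$. If $|y|\ge4A$, then $|\pi(y)-\pi(x)|\le3|y|\le6|y-x|$. On $[-4A,4A]$ the Stieltjes measure of $\pi$ has mass at most $16A$. By (F2), the bound with index $k$ fails for at most a fraction $32/\Lambda_k$ of the choices of $x_0$. These fractions sum to less than one. ∎

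**Lemma 9.2.** *Let $\widehat\Omega$ be a coordinate-wise minimizer of (2). Let $z$ be one of its off-diagonal entries, with field $H$. Let $y_0\in\{0,\pm x_k\}$. Suppose that the second derivative of $L$ in this coordinate is at most $1+\zeta$ between $z$ and $\pi(y_0)$, where $0\le\zeta\le1/(2\Lambda_k)$.*

*(a) If $y_0=\pm x_k$, then $|z-\pi(y_0)|\le4\Lambda_k|H-y_0|$.*

*(b) If $y_0=0$ and $z\neq0$, then $|z|\le3|H|$ and $(1+2\zeta)|H|\ge\tau\eta$.*

*Proof.* For $t$ between $z$ and $\pi(y_0)$, optimality gives
$$p(z)\le p(t)+(z-H)(t-z)+\tfrac{1+\zeta}2(t-z)^2.\tag{11}$$

For (a), suppose that $e=z-\pi(y_0)>0$; the other sign is symmetric. Put $y=y_0+e/(2\Lambda_k)$ and $t=\pi(y)$. By Lemma 9.1, $e/2\le z-t\le e$. Add (11) to the inequality $p(t)+\frac12(t-y)^2\le p(z)+\frac12(z-y)^2$, and divide by $z-t$. This gives $H\ge y-\zeta(z-t)/2$. Hence $H-y_0\ge e/(4\Lambda_k)$.

For (b), taking $t=0$ in (11) gives $|H|\ge p(z)/|z|+(1-\zeta)|z|/2$. Since $p\ge0$, we get $|z|\le3|H|$. By Assumption A, $|H|\ge\tau\eta-\zeta|z|/2$, and the second claim follows. ∎

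### 9.2 The Model

Our building block uses the quadratic bent functions of Rothaus (1976).

**Lemma 9.3.** *Let $q\ge4$ be a power of two and $b=3q^2$. There are two families $(\xi_\alpha)_{\alpha\le b}$ and $(\chi_\alpha)_{\alpha\le b}$ of $\pm1$-valued functions on $\mathbb F_q^3$, each orthogonal and of mean zero, such that*
$$\frac1q\sum_\alpha\xi_\alpha(z)\chi_\alpha(z')\in\{1,-3\}\qquad\text{for all }z,z'.$$

*Proof.* Let $\mathrm e$ be a nontrivial additive character of $\mathbb F_q$. Choose distinct nonzero $c_1,c_2,c_3\in\mathbb F_q$ with sum zero. For $\alpha=(l,y_1,y_2)\in\{1,2,3\}\times\mathbb F_q^2$, put
$$\chi_\alpha(z)=\mathrm e\big(c_l(y_1z_1+y_2z_2+z_3)\big),\qquad\xi_\alpha=-\mathrm e(c_ly_1y_2)\,\chi_\alpha .$$
The $\chi_\alpha$ are distinct nontrivial characters. Write $w=z+z'$. Summing over $y_1$ forces $y_2=w_1$, so the expression in the lemma equals $-\sum_l\mathrm e(c_l(w_1w_2+w_3))$. The three signs have product one, so their sum is $3$ or $-1$. ∎

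Let $T=\lceil20/\epsilon\rceil$, and let $q$ be the largest power of two with $2q^6b^T\le d$. Then $q\le d^{\epsilon/40}$ and $q^6b^T\asymp d$. Let $K$ be a power of two with $K\asymp e^{\sqrt{\log d}}$, and put $m=(q/K)^2$, which is an integer for large $d$.

Take a complete $b$-ary tree with leaves at level $0$ and root at level $T$. A node of level $t$ consists of $m^{\lfloor t/2\rfloor}$ *cells*. Each cell has $q^6$ variables, indexed by $(z,z')\in\mathbb F_q^3\times\mathbb F_q^3$. This uses at most $d$ variables. The others are isolated and are assigned level $0$. On each cell, the functions $1$, $\xi_\beta(z)$ and $\xi_\beta(z)\chi_\alpha(z')$ are mutually orthogonal.

Let the node $v$ be child number $\beta$ of the node $w$. We define four kinds of vectors in $\mathbb R^d$, each zero outside the node indicated.

- $\mathbf 1_v$ is the indicator of $v$.
- $\xi^v_\alpha$ equals $\xi_\alpha(z)$ on every cell of $v$.
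- $\xi^w_\beta$ equals $\xi_\beta(z)$ on every cell of $w$.
- $\phi^v_\alpha$ equals $\xi_\beta(z)\chi_\alpha(z')$ on every cell of $w$.

Write $\operatorname{sym}M=M+M^\top$. For $0\le t<T$, summing over the nodes $v$ of level $t$, put
$$\Psi_t=\operatorname{sym}\sum_v\mathbf 1_v(\xi^w_\beta)^\top,\qquad\Phi_t=\operatorname{sym}\sum_v\frac1q\sum_\alpha\xi_\alpha^v(\phi_\alpha^v)^\top .$$
Both matrices are supported on the pairs between a node of level $t$ and its parent. Each has
$$M_t=2b^{T-t}m^tq^{12}=M_0(3K^2)^{-t}$$
nonzero entries. Those of $\Psi_t$ are $\pm1$. By Lemma 9.3, each entry of $\Phi_t$ is $1$ or $-3$ times the corresponding entry of $\Psi_t$. Also $\langle\Phi_t,\Psi_t\rangle=0$.

Next we link nodes to their grandparents. Split the cells of each node $w$ of level at least $2$ into bundles of $m$. Let $u$ be child number $\alpha$ of $v$, and let $v$ be a child of $w$. Match the cells of $u$ with the bundles of $w$. For each matched pair, let $f$ be the normalized indicator of the cell, and let $f'$ be the normalized restriction of $\phi^v_\alpha$ to the bundle. All the vectors $f$ and $f'$ are orthonormal. Therefore $R=\operatorname{sym}\sum f'f^\top$ satisfies $R^3=R$, and
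$$R\mathbf 1_u=\frac Kq\,\phi^v_\alpha,\qquad R\phi^v_\alpha=\frac qK\,\mathbf 1_u .$$
The matrix $R$ annihilates every $\xi$-vector. It also annihilates $\phi^v_\alpha$ when $v$ is a leaf, and $\mathbf 1_v$ when $v$ has level $T-1$. With the convention $\Phi_T=\Psi_{-1}=0$, we obtain
$$R\Psi_t+\Psi_tR=K\Phi_{t+1},\qquad R\Phi_t+\Phi_tR=K^{-1}\Psi_{t-1},\qquad R\Psi_tR=R\Phi_tR=0.\tag{12}$$
Together, $R$, $R^2$ and $\Phi_0$ have at most $(2m+b^2+b)q^6\le q^{11}\le d^{\epsilon/3}$ nonzero entries in each row.

### 9.3 Proof of Theorem 5.4

Let $k^*$ be the first index with $x_{k^*}\ge4\delta$. Then $x_{k^*}\le12\delta$ and $k^*\le\log d$. Fix $\tau'\in(2,\tau)$. Both models below have $\|\Sigma^*\|_{sp}=1+o(1)$. By Bernstein's inequality, $\max_{i\neq j}|W_{ij}|\le\tau'\eta$ with probability $1-o(1)$, and we work on this event. In each case we suppose that a coordinate-wise minimizer satisfies
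$$\|\widehat\Omega-\Omega^*\|_{sp}\le\delta,\tag{13}$$
and derive a contradiction.

**Case 1: $\pi(x_{k^*})\le x_{k^*}/2$.** Put $y=x_{k^*}$. Let $\Omega^*$ be the identity matrix with one added edge, $\Omega_{12}^*=y$. By (13), $H_{12}=y+O(\eta+\delta^2)$. Lemma 9.2(a) applies with $\zeta=O(\delta)$ and gives $\widehat\Omega_{12}=\pi(y)+o(\delta)$. So the error in this entry is at least $2\delta-o(\delta)$, which contradicts (13).

**Case 2: $\pi(x_{k^*})>x_{k^*}/2$.** We have $\pi(x_0)=0$ and $\sum_{k\geq0}\frac1{4(k+1)^2}<\frac12$. So for some $k<k^*$, the point $x=x_k$ satisfies
$$\frac{\pi(3x)}{3x}-\frac{\pi(x)}x\ge\frac1{4(k+1)^2}.$$
Define
$$\Lambda=\Lambda_{k+1},\qquad\theta=\frac{\pi(3x)-3\pi(x)}4,\qquad\mu=\frac{\pi(3x)+\pi(x)}4,\qquad a=\frac x{\theta K}.$$
Then $\Lambda=O(\log^2d)$, $x/\Lambda\le\theta\le2x$, $0\le\mu\le2x$ and $a\le\Lambda/K$. The model is
$$\Omega^*=(I+aR)^{-1}+B,\qquad B=x\Phi_0 .$$
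Since $R^3=R$, the inverse is a combination of $I$, $R$ and $R^2$. So $\Omega^*$ has degree at most $d^{\epsilon/3}$. Moreover $\|B\|_{sp}\le d^{-\epsilon/2}$ and $\|\Omega^*-I\|_{sp}=o(1)$.

*The field.* Call a pair *cross* if it joins an even level to an odd level. Let $Z$ be $\widehat\Omega$ with all other entries set to zero. The matrix $R$ preserves the parity of levels, so the cross part of $\Omega^*$ is $B$.

Apply the block inversion identity (4) to $\widehat\Omega$ and to $\Omega^*$, with $u$ the set of variables of even level. Both matrices are within $2d^{-\epsilon/2}$ of $(I+aR)^{-1}$ in spectral norm. On cross pairs we therefore obtain
$$H=B-\mathcal T(Z-B)-W-E,$$
where
$$\mathcal TV=a(RV+VR)+a^2RVR,\qquad\|E\|_F\le Cd^{-\epsilon/2}(\|Z\|_F+\|B\|_F).$$

Let $\Phi=\sum_{t<T}\Phi_t$, and let $\mathcal A$ be its support. Applying $\pi$ entrywise to $x\Phi$ gives
$$Z^\circ=\sum_{t<T}(\mu\Phi_t-\theta\Psi_t),$$
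because $\mu-\theta=\pi(x)$ and $3\mu+\theta=\pi(3x)$. Put $Y=Z-Z^\circ$. By (12) and $a\theta K=x$,
$$H=x\Phi-\frac{a\mu}K\sum_{t<T-1}\Psi_t-\mathcal TY-W-E.\tag{14}$$
Thus $Z^\circ$ nearly reproduces the field from which it was obtained. We show that $Z$ must be close to it.

*An entrywise bound.* All cross entries of $\widehat\Omega$ and $Z^\circ$ are $O(\delta)$. So Lemma 9.2 applies with $\zeta=O(a+d^{-\epsilon/2})=o(1/\Lambda)$. On $\mathcal A$, part (a) gives $|Y_e|\le4\Lambda|H_e-x\Phi_e|$. On the other cross pairs, part (b) and $|W_e|\le\tau'\eta$ give $|Y_e|\le C|H_e+W_e|$. By (14), every cross pair $e$ satisfies
$$|Y_e|\le C\Lambda\Big(|(\mathcal TY)_e|+|E_e|+\big(|W_e|+ax/K\big)1\{e\in\mathcal A\}\Big).\tag{15}$$

*A weighted norm.* Let $\omega=K/(C_1\Lambda^2)$, where $C_1$ is a large constant. Then $1\le\omega\le K$ for large $d$. Let $D$ be diagonal, with entry $\omega^{t/2}$ at variables of level $t$. For matrices supported on cross pairs, define
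$$\|V\|_\omega=\omega^{-1/2}\|DVD\|_F.$$
Every cross pair has weight between $1$ and $\omega^T$, and the support of $\Phi_t$ has weight $\omega^t$. We bound the terms of (15) in this norm.

- The matrix $R$ changes levels by two, so $\|DRD^{-1}\|_{sp}\le2\omega$. Since $a\omega\le1/(C_1\Lambda)$, we have $C\Lambda\|\mathcal TY\|_\omega\le\frac14\|Y\|_\omega$ when $C_1$ is large.
- We have $\|E\|_\omega\le CK^Td^{-\epsilon/2}(\|Y\|_\omega+x\sqrt{M_0})$, and $\Lambda K^Td^{-\epsilon/2}\to0$.
- The indicator of $\mathcal A$ has squared norm $\sum_t\omega^{2t}M_t\le2M_0$.
- The restriction of $W$ to $\mathcal A$ has expected squared norm at most $4M_0/n$. By Markov's inequality, with probability $1-o(1)$ its norm is at most $(\log d)^{1/4}\sqrt{M_0/n}\le3^{-k}(\log d)^{-1/4}x\sqrt{M_0}$. This event does not depend on $\widehat\Omega$.

It follows that
$$\|Y\|_\omega\le C\Lambda\kappa\,x\sqrt{M_0},\qquad\kappa=\Lambda K^{-2}+K^Td^{-\epsilon/2}+3^{-k}(\log d)^{-1/4}.$$
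We have $\Lambda^{2T+1}\kappa\to0$ uniformly in $p$. For the first two terms of $\kappa$ this holds because $\Lambda=O(\log^2d)$. For the third, it holds because $\Lambda_{k+1}^{2T+1}3^{-k}$ is bounded in $k$. So on the support of $\Psi_{T-1}$, the Frobenius norm of $Y$ is at most
$$\omega^{-(T-1)}\|Y\|_\omega\le C\Lambda^{2T}\kappa\,x\sqrt{M_{T-1}}=o\big(\theta\sqrt{M_{T-1}}\big).$$

*Conclusion.* The matrix $\Omega^*$ vanishes on the support of $\Psi_{T-1}$, and $\langle Z^\circ,\Psi_{T-1}\rangle=-\theta M_{T-1}$. Hence
$$|\langle\widehat\Omega-\Omega^*,\Psi_{T-1}\rangle|\ge\tfrac12\theta M_{T-1}.$$
Now $\Psi_{T-1}$ is a sum of $2b$ rank-one matrices, each of Frobenius norm $\sqrt{M_{T-1}/(2b)}$. Its nuclear norm is therefore at most $\sqrt{2bM_{T-1}}$. Using $\theta\ge\eta/\Lambda$, $q^6b^T\asymp d$ and $K=d^{o(1)}$, we get
$$\|\widehat\Omega-\Omega^*\|_{sp}\ge\frac\theta2\sqrt{\frac{M_{T-1}}{2b}}\ge d^{-o(1)}\sqrt{d/n}>\delta .$$
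This contradicts (13). ∎
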